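# Minimax rates for high-dimensional γ-logistic regression with covariate-dependent mislabeling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binary responses are often recorded with errors whose probabilities depend on the covariates in an unknown way. The existing oracle theory for penalized γ-divergence estimation keeps γ fixed and does not account for the resulting bias. We develop a theory that allows γ to grow. It covers logistic models whose coefficient vector has norm of order one and whose covariates have regular bivariate projections. The two mislabel probabilities may be arbitrary functions of the covariates, provided that they are at most $\eta$, with $\eta$ bounded away from $1/2$, and differ by at most a small $\zeta$. With $s$ relevant covariates and a suitable γ, the oracle estimator recovers the direction of the coefficient vector at the rate $\sqrt{s/n}+(\eta s/n)^{1/3}+\zeta$, which is minimax up to a constant. Under minimum signal conditions, it is a local minimizer of the SCAD or MCP objective, and a global minimizer among the sparse vectors in an annulus. For fixed $\eta>0$ and $\zeta=0$, coefficients of order $\{(s+\log(np))/n\}^{1/3}$ suffice for exact selection. When this size is at most $s^{-1/2}$, no method can reduce it by more than a factor of order $\sqrt{\log n}$.

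**Keywords** Mislabeled responses · γ-divergence · Oracle property · Minimax rate · High-dimensional data

## 1 Introduction

Class labels that come from an assay or a human judge are sometimes wrong, and the chance of an error usually varies between subjects. A regression fitted to such labels is biased. In high dimensions, the bias can also bring irrelevant covariates into the model.

There are two main remedies. The first estimates the error mechanism together with the regression. It goes back at least to Copas (1988), and Guo et al. (2026) recently obtained oracle properties along this route. The second leaves the mechanism unspecified and uses a robust loss. Hung et al. (2018) applied the γ-divergence (Fujisawa and Eguchi 2008) to logistic regression, and Ren et al. (2021) penalized it for high-dimensional generalized linear models.

Theorem 1 of Ren et al. (2021) states that the oracle estimator converges at the rate $\sqrt{s/n}$ and is a local minimizer of the penalized objective. That theorem keeps γ fixed and needs $n\gg s^2\log s$. Its proof also treats the score at the true parameter as centred, which generally fails once labels are wrong. The oracle theory for penalized likelihood (Fan and Lv 2011; Loh and Wainwright 2017) likewise assumes a correct model. Bounds that allow contamination, such as that of Zhang et al. (2022), typically contain a term proportional to the contamination rate. For Gaussian linear regression with arbitrarily contaminated responses, this term can be reduced only logarithmically (Diakonikolas et al. 2026).

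Mislabeling can be more benign. If both labels are flipped with the same probability below $1/2$, the Bayes boundary does not move, however that probability depends on the covariates (see Cannings et al. 2020). The data then follow the median model of Manski (1975), for which cube-root rates are classical (Kim and Pollard 1990). Mukherjee et al. (2021) obtained the rate $(s\log p/n)^{1/3}$ in high dimensions, up to further logarithms, and Zhang and Li (2021) gave efficient algorithms under a related margin condition. Smoothing yields faster rates (Horowitz 1992; Feng et al. 2022), but requires smoothness that arbitrary mislabel probabilities lack. These results do not assume a logistic link. However, they do not improve as the mislabel rate decreases, and to our knowledge they do not identify the signal size needed for exact selection.

This paper makes two contributions for logistic regression, under Conditions 1–3 below. First, we extend both conclusions of the theorem of Ren et al. (2021) to mislabeled data and growing γ, and add a restricted global optimality statement. Suitably tuned, the estimator is consistent for the direction and the support even when a fixed fraction of the labels is flipped symmetrically. Second, we prove lower bounds. The estimation rate is minimax in $n$, $s$ and both mislabeling parameters, without logarithmic loss. At a fixed rate of symmetric mislabeling, the signal condition is optimal up to $\sqrt{\log n}$. In particular, selecting $s$ comparable coefficients then takes about $s^{5/2}$ observations, even when $\log p$ is small.

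## 2 Methodology

### 2.1 The penalized γ-divergence estimation under mislabeling

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(x,y)\in\mathbf R^p\times\{-1,1\}$. The unobserved correct label $y^0$ follows the logistic model
$$E(y^0\mid x)=\mu(x^T\beta^*),\qquad \mu(u)=\tanh(u/2).$$
The mislabel probabilities $\tau_0(x)=\Pr(y=1\mid y^0=-1,x)$ and $\tau_1(x)=\Pr(y=-1\mid y^0=1,x)$ are unknown measurable functions. With $\tau=(\tau_0+\tau_1)/2$ and $\Delta=\tau_0-\tau_1$,
$$m(x):=E(y\mid x)=\{1-2\tau(x)\}\mu(x^T\beta^*)+\Delta(x).\tag{1}$$

In this coding, the γ-logistic loss is
$$\ell(\beta)=-\frac1n\sum_{i=1}^n\omega(y_ix_i^T\beta),\qquad \omega(u)=\{1+e^{-(1+\gamma)u}\}^{-\gamma/(1+\gamma)},\tag{2}$$
and the objective of Ren et al. (2021) is
$$Q(\beta)=\ell(\beta)+\sum_{j=1}^pp_\lambda(|\beta_j|).\tag{3}$$
Here $p_\lambda$ is SCAD (Fan and Li 2001) or MCP (Zhang 2010) with a fixed parameter $a$. Both penalties are continuous, nondecreasing and constant on $[a\lambda,\infty)$. They satisfy $p_\lambda(0)=0$ and $\frac12\min(\lambda z,\lambda^2)\le p_\lambda(z)\le a\lambda^2$.

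**Remark 1** Put $\psi(u)=\{\omega'(u)+\omega'(-u)\}/2$. This is an even probability density with width of order $1/\gamma$. Since $\omega'(-u)=e^u\omega'(u)$,
$$\nabla\ell(\beta)=\frac1n\sum_{i=1}^n\psi(x_i^T\beta)\{\mu(x_i^T\beta)-y_i\}x_i.\tag{4}$$
Thus $1/\gamma$ acts like the bandwidth of Horowitz (1992), and concentrates the logistic score near the decision boundary. Symmetric mislabeling does little harm there, because $\mu(0)=0$.

### 2.2 Statistical properties

Let $S$ be the support of $\beta^*$ and $s=|S|$, with $2\le s<p$. Write $\|\cdot\|$ for the Euclidean norm, and set
$$\theta^*=\frac{\beta^*}{\|\beta^*\|},\qquad\beta_{\min}=\min_{j\in S}|\beta_j^*|,\qquad L=\log\max(n,p).$$
Let $\mathcal A_K=\{\beta:K^{-1}\le\|\beta\|\le K\}$. An *oracle estimator* is any minimizer of $\ell$ over the vectors in $\mathcal A_K$ that vanish outside $S$. We impose three conditions, in which $\kappa\ge2$ is a constant.

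**Condition 1.** For all orthonormal $v,w\in\mathbf R^p$, the pair $(x^Tv,x^Tw)$ has a density $f$ such that $f(z)\le\kappa e^{-\|z\|^2/\kappa}$ for all $z$, and $f(z)\ge1/\kappa$ for $\|z\|\le1/\kappa$.

**Condition 2.** $1/\kappa\le\|\beta^*\|\le\kappa$.

**Condition 3.** $\max(\tau_0,\tau_1)\le\eta$ and $|\tau_0-\tau_1|\le\zeta$, where $0\le\zeta\le\eta\le1/2-1/\kappa$.

Condition 1 is of the type used by Diakonikolas et al. (2020). It holds for centred, log-concave, sub-Gaussian vectors whose covariance eigenvalues are bounded away from zero and infinity. Indeed, their bivariate marginals are log-concave and bounded below on a disc about the origin (Lovász and Vempala 2007, Theorem 5.14). For $z'$ in that disc, $f\{(z+z')/2\}\ge\{cf(z)\}^{1/2}$, so the tail bound gives the upper bound on $f$. Correlated Gaussian covariates and uniform covariates on a cube are therefore covered.

Discrete covariates and an intercept are excluded. Some restriction of this kind is needed: if $x$ takes finitely many values, none on the boundary, a small change in $\beta^*$ can be absorbed by $\tau$.

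**Theorem 1** *Let Conditions 1–3 hold, $\gamma\ge1/\kappa$ and $1\le\nu\le L$. Define*
$$e_2=\sqrt{\frac{\gamma(s+\nu)}n}+\frac\eta\gamma+\zeta,\qquad e_\infty=\sqrt{\frac{\gamma L}n}+\frac{\gamma^2s}n+\frac\eta\gamma+\zeta.$$
*There are constants $K,C_0,C$, depending only on $\kappa$ and $a$, such that if*
$$n\ge C_0\gamma^3(s+\nu),\qquad\gamma\ge C_0\eta,\qquad C_0\gamma\zeta\le1,\tag{5}$$
*then the following statements hold with probability at least $1-Ce^{-\nu}$.*

1. *Every oracle estimator $\hat\beta$ satisfies $K^{-1}<\|\hat\beta\|<K$ and*
$$\Big\|\frac{\hat\beta}{\|\hat\beta\|}-\theta^*\Big\|+\frac{\big|\|\hat\beta\|-\|\beta^*\|\big|}{\gamma}\le Ce_2.$$
2. *Suppose $\lambda\ge C_0e_\infty$ and $\beta_{\min}\ge C_0\lambda$. Then every oracle estimator has the signs of $\beta^*$ and is a local minimizer of $Q$ on $\mathbf R^p$.*
3. *Suppose $\lambda\ge C_0(e_2+\sqrt{\gamma L/n})$ and $\beta_{\min}\ge C_0\lambda$. Then the global minimizers of $Q$ on*
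$$\mathcal B=\{\beta\in\mathcal A_K:\|\beta\|_0\le n/(C_0\gamma L)\}$$
*are exactly the oracle estimators, and they have the signs of $\beta^*$.*

For $\eta=\zeta=0$ and fixed γ, Parts 1 and 2 give the two conclusions of Ren et al. (2021) in the present model. The estimation bound now needs only $n\gtrsim s+\nu$. The requirement on $\lambda$ becomes $\lambda\gtrsim\sqrt{L/n}+s/n$, without their irrepresentability constant. Part 3 characterizes the oracle estimator through a problem that does not involve $S$. It parallels results of Zhang and Zhang (2012) for least squares.

For $\eta>0$, the bound $e_2$ quantifies the trade-off between efficiency and robustness. To optimize it, write
$$\rho_n(k)=\sqrt{k/n}+(\eta k/n)^{1/3}.$$

**Corollary 1** *Let Conditions 1–3 hold, with $1\le\nu\le L$, $n\ge C_0^4(s+\nu)$ and $\zeta\le C_0^{-2}$. Take*
$$\gamma=\max\Big[C_0,\ C_0^{-1}\min\Big\{\Big(\frac{\eta^2n}{s+\nu}\Big)^{1/3},\frac\eta\zeta\Big\}\Big],\tag{6}$$
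*where $\eta/\zeta=\infty$ if $\zeta=0$. There is $C_1=C_1(\kappa,a)$ such that, with probability at least $1-Ce^{-\nu}$, every oracle estimator satisfies*
$$\big\|\hat\beta/\|\hat\beta\|-\theta^*\big\|\le C_1\{\rho_n(s+\nu)+\zeta\}.$$
*If also $\nu=L$, $\lambda=C_1\{\rho_n(s+L)+\zeta\}$ and $\beta_{\min}\ge C_0\lambda$, then on the same event every minimizer of $Q$ on $\mathcal B$ is an oracle estimator with support $S$.*

To see this, note that both entries of the maximum in (6) satisfy the first and third inequalities of (5), and that $\gamma\ge C_0$ gives the second. Substitution bounds $e_2$ by a constant times $\rho_n(s+\nu)+\zeta$. For $\nu=L$ we also have $\sqrt{\gamma L/n}\le e_2$. The same argument applies when $s$ is replaced throughout by an upper bound.

Only the asymmetry $\zeta$ leaves an error that does not vanish with $n$. If $\zeta=0$, selection is consistent for any fixed $\eta<1/2$, provided that $s+L=o(n)$ and the signal condition holds.

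### 2.3 Optimality

For the lower bounds we fix one known design. Its coordinates are independent, the $s$th is uniform on $[-1,1]$, and the others are standard normal. It satisfies Condition 1 with an absolute constant. Given $0\le\zeta\le\eta<1/2$, let $\mathcal P(\delta)$ contain all models with this design such that
$$2\le|S|\le s,\quad1\le\|\beta^*\|\le2,\quad\beta_{\min}\ge\delta,\quad\max(\tau_0,\tau_1)\le\eta,\quad|\tau_0-\tau_1|\le\zeta.$$

**Theorem 2** *Let $3\le s<p$ and $n\ge s$. There is an absolute constant $c>0$ with the following properties.*

1. *For every estimator $\tilde\theta$, some model in $\mathcal P(0)$ with $S\subseteq\{1,\ldots,s\}$ has*
$$\Pr\big[\|\tilde\theta-\theta^*\|\ge c\{\rho_n(s)+\zeta\}\big]\ge1/40.$$
2. *Suppose*
$$0<\delta\le c\min\Big\{\frac1{\sqrt s},\ \rho_n(\log p)+\zeta+\frac{\eta\,\rho_n(s)}{\sqrt{\log n}}\Big\}.$$
*Then, for every selector $\tilde S$, some model in $\mathcal P(\delta)$ has $\Pr(\tilde S\ne S)\ge1/40$.*

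Part 1 matches Corollary 1 with $\nu$ a large constant. Hence the tuned oracle estimator is minimax up to a constant factor.

For selection, fix $\eta\in(0,1/2)$ and let $\zeta=0$. The sufficient and the necessary signal sizes are then, respectively, of order
$$\Big(\frac{s+L}n\Big)^{1/3}\qquad\text{and}\qquad\Big(\frac{\log p}n\Big)^{1/3}+\frac1{\sqrt{\log n}}\Big(\frac sn\Big)^{1/3},$$
as long as the latter is at most $s^{-1/2}$. Deciding whether one coefficient vanishes is thus nearly as hard as estimating the whole direction.

When $\beta_{\min}$ is a small multiple of $s^{-1/2}$, it follows that $n\gtrsim s^{5/2}+s^{3/2}L$ is sufficient and $n\gtrsim s^{5/2}(\log n)^{-3/2}+s^{3/2}\log p$ is necessary.

## 3 Discussion

Under Conditions 1–3, letting γ grow removes the effect of symmetric mislabeling on the estimated direction at the best possible rate. No model for the mislabel probabilities is needed, although the choice (6) uses upper bounds for $s$, $\eta$ and $\zeta$.

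Several questions remain. Ren et al. (2021) treat other response types as well, whereas our results concern binary responses. We do not prove that coordinate descent, or any polynomial-time algorithm, finds the minimizer in Part 3. For selection, a factor $\sqrt{\log n}$ separates our bounds at fixed $\eta$, and the gap can be larger when $\eta\to0$.

## Appendix

### Appendix A. Proof of Theorem 1

Put $b=1/(1+\gamma)\asymp1/\gamma$, $\bar\ell=E\ell$ and $e_0=\sqrt{(s+\nu)/(nb)}$. The constant $K$ is fixed in Lemma 2, and $C_0$ is chosen last. The letters $c,C$ denote constants that do not depend on $C_0$. The letter $\varepsilon$ denotes a constant that tends to zero as $C_0\to\infty$. All three may change from line to line. By (5),
$$e_0+\zeta\le\varepsilon b,\qquad\eta b\le\varepsilon,\qquad e_2\le\min(Cb,\varepsilon).\tag{7}$$

With $\Lambda$ the logistic distribution function, $\omega'(u)=\gamma\Lambda(u/b)^{1-b}\Lambda(-u/b)$. Since $1-b\ge1/(1+\kappa)$,
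$$|\psi^{(j)}(u)|\le Cb^{-1-j}e^{-c|u|/b}\quad(j=0,1,2),\qquad\psi(u)\ge c/b\quad(|u|\le3b).\tag{8}$$

For $\beta\ne0$, write $u=x^T\beta$, $t=x^T\beta^*$ and $\theta=\beta/\|\beta\|$. Let $v_\parallel$ and $v_\perp$ be the components of $v$ parallel and orthogonal to $\beta$. Define
$$|v|_\beta=b\|v_\parallel\|+\|v_\perp\|,\qquad d=d(\beta)=\|\theta-\theta^*\|+b\big|\|\beta\|-\|\beta^*\|\big|.$$
On any fixed annulus, $|\beta-\beta^*|_\beta+|\beta-\beta^*|_{\beta^*}\le Cd$. If $\theta^T\theta^*\ge0$, then also $d\le C|\beta-\beta^*|_{\beta^*}$.

The *standard path* runs radially from $\beta^*$ to $\|\beta\|\theta^*$, and then along a shortest great circle to $\beta$. Since $s\ge2$, it can be chosen within the union of the two supports. Along it, $d$ is at most $d(\beta)$, and its length in the local norms $|\cdot|_\beta$ is at most $Cd(\beta)$.

**Lemma 1** *Fix $c_1>0$ and an annulus. For $\beta$ in the annulus, $1\le j\le4$ and $q\ge1$,*
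$$E\Big\{e^{-c_1|u|/b}\prod_{l=1}^j|x^Tv_l|\Big\}^q\le b\Big\{Cq^{j/2}\prod_{l=1}^j|v_l|_\beta\Big\}^q.\tag{9}$$
*Moreover,*
$$E\big[\psi(u)(x^Tv)^2\,1\{|u|\le1,\ |x^Tv|\le\|v\|\}\big]\ge c|v|_\beta^2.\tag{10}$$

*Proof.* We have $e^{-c_1|u|/(8b)}|x^Tv|\le Cb\|v_\parallel\|+|x^Tv_\perp|$. By Condition 1, the measure $e^{-c_1|u|/(2b)}dP$ has mass at most $Cb$. Under it, $|x^Tw|^q$ has integral at most $b(C\sqrt q)^q$ for every unit $w\perp\beta$. Hölder's inequality for this measure gives (9).

For (10), let $z_1,z_2$ be the coordinates of $x$ along $\theta$ and $v_\perp$, using any orthogonal direction if $v_\perp=0$. On the rectangle $|z_1|\le cb$, $|z_2|\le c$, the indicator equals one, $\psi(u)\ge c/b$, and the density is at least $1/\kappa$. The Lebesgue integral of $(x^Tv)^2$ over the rectangle is at least $cb(b^2\|v_\parallel\|^2+\|v_\perp\|^2)$, because the cross term vanishes. □

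**Lemma 2** *There is $K\ge2\kappa$, depending only on $\kappa$, such that under (7)*
$$\bar\ell(\beta)-\bar\ell(\beta^*)\ge cd^2-C(\eta b+\zeta)d\quad\text{for }\beta\in\mathcal A_{2K},\tag{11}$$
$$\bar\ell(\beta)-\bar\ell(\beta^*)\ge cb^2-C\zeta d\quad\text{for }\|\beta\|\in\{K^{-1},K\}.\tag{12}$$

*Proof.* Define
$$\Psi(u)=\int_0^u\psi,\qquad\Phi(u)=\int_u^\infty\psi\mu,\qquad D(u,t)=\int_t^u\psi(z)\{\mu(z)-\mu(t)\}\,dz.$$
Then $|\Psi|\le1/2$, the function $\Phi$ is even, and $0\le\Phi(u)\le Cbe^{-c|u|/b}$. Also $D\ge0$, and $D$ increases as $u$ moves away from $t$. By (1),
$$\mu(z)-m=(1-2\tau)\{\mu(z)-\mu(t)\}+2\tau\mu(z)-\Delta.\tag{13}$$
Multiplying by $\psi(z)$ and integrating from $t$ to $u$ gives
$$\bar\ell(\beta)-\bar\ell(\beta^*)=G-E[\Delta\{\Psi(u)-\Psi(t)\}],$$
where
$$G=E\{(1-2\tau)D(u,t)\}+E[2\tau\{\Phi(t)-\Phi(u)\}].$$
Integrating (9) along the standard path yields $E|\Psi(u)-\Psi(t)|\le Cd$ and $E|\Phi(u)-\Phi(t)|\le Cbd$. Since $1-2\tau\ge2/\kappa$, inequality (11) follows, for any fixed $K$, once we show $ED\ge cd^2$.

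If $\theta^T\theta^*<0$, Condition 1 gives $\Pr(t\ge c,\ u\le0)\ge c$. On this event $D(u,t)\ge D(0,t)\ge c$, and so $ED\ge c\ge c'd^2$.

Otherwise, put $v=\beta-\beta^*$, $\beta_h=\beta^*+hv$ and $h_0=\min\{1,\|\beta^*\|/(3\|v\|)\}\ge c$. The integrand below is nonnegative, so (10) gives
$$ED=\int_0^1E\big[\psi(x^T\beta_h)\{\mu(x^T\beta_h)-\mu(t)\}x^Tv\big]\,dh\ge c\int_0^{h_0}h\,|v|_{\beta_h}^2\,dh.$$
For $h\le h_0$, write $v=\alpha\beta_h+w$ with $w\perp\beta_h$. Then $|\alpha h|\le1/2$ and $(1-\alpha h)v=\alpha\beta^*+w$. Hence $|v|_{\beta^*}\le C|v|_{\beta_h}$, and $ED\ge cd^2$.

For (12) it suffices to show $G\ge cb^2$. In the rest of this proof the constants do not depend on $K$. Condition 1 gives
$$E\Phi(u)\le Cb\min(1,b/\|\beta\|).$$

Suppose $\|\beta\|=K$. We can rewrite
$$G=E[(1-2\tau)\mu(t)\{\Psi(t)-\Psi(u)\}]+E\Phi(t)-E\Phi(u).$$
The first integrand is at least $-\mu(|t|)\int_{|t|}^\infty\psi$. Therefore
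$$G\ge E\int_{|t|}^\infty\psi(z)\{\mu(z)-\mu(|t|)\}\,dz-\frac{Cb^2}K\ge cb^2-\frac{Cb^2}K,$$
where we restricted to $|t|\le b$ and $2b\le z\le3b$. This is enough for large $K$.

Suppose $\|\beta\|=1/K$, and put $h=\min(1,bK)\ge b$. In a plane containing $\theta$ and $\theta^*$, consider the rectangle with half-widths $h/(2\kappa)$ along $\theta$ and $1/(2\kappa)$ across it. A fixed fraction of this rectangle has $t\ge c_2h$, for a constant $c_2\in(0,1]$. Thus
$$\Pr(|u|\le h/K,\ t\ge c_2h)\ge ch.$$
For $K\ge4/c_2$, the interval $[h/K,\ h/K+c_2b/4]$ lies in both $[0,2b]$ and $[0,c_2h/2]$. Integrating over it shows that $D(u,t)\ge ch$ on the event above. Consequently $G\ge ch^2-C\eta bh$. This is at least $ch^2/2$, because either $h=bK$ with $K$ large, or $h=1$ with $\eta b\le\varepsilon$. □

We next control the sampling error. Write $P_n$ for the sample mean and $P$ for the expectation. Bernstein's inequality (Boucheron et al. 2013, Theorem 2.10) implies that if $E|W|^q\le b\,q!\,B^q$ for all integers $q\ge2$, then
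$$|(P_n-P)W|\le CB\big(\sqrt{bw/n}+w/n\big)$$
with probability at least $1-2e^{-w}$.

Let $1\le w\le Cnb$, and let $\mathcal Z$ be a bounded subset of a normed space of dimension at most $w$. Suppose that $W_z$ is continuous in $z\in\mathcal Z$ and that $E|W_z-W_{z'}|^q\le b\,q!\,(C\|z-z'\|)^q$ for $q\ge2$. A net of radius $2^{-j}\operatorname{diam}\mathcal Z$ needs at most $(3\cdot2^j)^w$ points. Apply Bernstein's inequality with $Cjw$ in place of $w$ to the links between successive nets, and sum over $j$. With probability at least $1-e^{-w}$, this gives
$$\sup_{z,z'\in\mathcal Z}|(P_n-P)(W_z-W_{z'})|\le C\operatorname{diam}(\mathcal Z)\sqrt{bw/n}.\tag{14}$$

**Lemma 3** *With probability at least $1-e^{-\nu}$, the following holds simultaneously for all $T\supseteq S$ with $k=|T\setminus S|\le nb/L$. If $\beta\in\mathcal A_{2K}$ and $v$ are supported on $T$, then*
$$|v^T\nabla(\ell-\bar\ell)(\beta)|\le C\Big\{e_0\Big(1+\frac db\Big)+\sqrt{\frac{kL}{nb}}\Big\}|v|_\beta.\tag{15}$$

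*Proof.* Fix $T$ and an integer $l\ge1$. Cover the unit vectors on $T$ that lie within $2^lb$ of $\theta^*$ by $(C2^l)^{s+k}$ balls of radius $b/2$, centred on the unit sphere. For $\theta$ in one such ball, put
$$\beta=r\theta,\qquad v=v_0+\alpha\theta/b,$$
where $(2K)^{-1}\le r\le2K$, $\|v_0\|\le1$ and $|\alpha|\le1$. When $\|\theta\|=1$, these vectors include every $v$ on $T$ with $|v|_\beta\le1$. The parameter $z=(r,\theta/b,v_0,\alpha)$ ranges over a convex set of bounded diameter and dimension $2(s+k)+2$.

Let $W_z=b\,\psi(u)\{\mu(u)-y\}x^Tv$. When $z$ moves at unit Euclidean speed, $|\dot\beta|_\beta\le Cb$ and $|v|_\beta+|\dot v|_\beta\le C$. By (8),
$$|\dot W_z|\le Ce^{-c|u|/b}\big\{b^{-1}|x^T\dot\beta|\,|x^Tv|+|x^T\dot v|\big\}.$$
Hence (9) and Jensen's inequality along segments give the increment condition for (14). Inequality (9) also gives $E|W_z|^q\le b\,q!\,C^q$.

Take $w=C'\{l(s+k)+kL+\nu\}$ with $C'$ large. Only $l\le1+\log_2(2/b)$ is needed. For these values $l\le CL$ and, by (5), $w\le Cnb$. Bernstein's inequality at one point and (14) give $\sup_z|(P_n-P)W_z|\le C\sqrt{bw/n}$, except with probability $3e^{-w}$.

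There are at most $p^k$ sets $T$ for each $k$. The exceptional probabilities, summed over the balls, $l$ and $T$, are therefore at most $e^{-\nu}$. For a given $\beta$, the smallest admissible $l$ satisfies $\sqrt l\le C(1+d/b)$. Dividing by $b$ gives (15). □

**Proof of Theorem 1** We work on the event of Lemma 3.

*Part 1.* Integrate (15) along the standard path and use $e_0\le\varepsilon b$. If $\beta\in\mathcal A_{2K}$ has $k\le nb/L$ nonzero coordinates outside $S$, then
$$|(\ell-\bar\ell)(\beta)-(\ell-\bar\ell)(\beta^*)|\le\varepsilon d^2+C\big\{e_0+\sqrt{kL/(nb)}\big\}d.\tag{16}$$
Together with (11), this gives
$$\ell(\beta)-\ell(\beta^*)\ge cd^2-C\big\{e_2+\sqrt{kL/(nb)}\big\}d.\tag{17}$$
An oracle estimator has $k=0$ and $\ell(\hat\beta)\le\ell(\beta^*)$. Hence $d(\hat\beta)\le Ce_2\le Cb$. If $\|\hat\beta\|$ were $K^{-1}$ or $K$, then (12), (16) and (7) would give $\ell(\hat\beta)-\ell(\beta^*)\ge(c-\varepsilon)b^2>0$, a contradiction. This proves Part 1, and shows that $\nabla_j\ell(\hat\beta)=0$ for $j\in S$.

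*Part 2.* The hypotheses and Condition 2 imply $s+L\le Cnb$. By Part 1 and (7), both $\beta^*$ and $\hat\beta$ lie in the deterministic convex set
$$\mathcal Z=\{\beta:\ \beta_{S^c}=0,\ |\beta-\beta^*|_{\beta^*}\le Ce_2,\ \beta^T\theta^*\ge1/(2K)\}.$$
Since $e_2\le Cb$, this set lies in a fixed annulus, and its points make an angle of at most $Cb$ with $\beta^*$. Thus $|v|_\beta\le C|v|_{\beta^*}$ on $\mathcal Z$. Let $H=E\{\psi(t)\mu'(t)xx^T\}$. By Lemma 1, $v^THv\asymp|v|_{\beta^*}^2$.

Fix $v\in\mathbf R^p$ with $v^THv\le C$. For fixed $t$, the function $f(u)=\psi(u)\{\mu(u)-\mu(t)\}$ satisfies
$$f(t)=0,\qquad f'(t)=\psi(t)\mu'(t),\qquad|f''(u)|\le Cb^{-2}(1+|u-t|/b)e^{-c|u|/b}.$$
Also $|\mu(t)-m|\le\eta|t|+\zeta$. Taylor's formula with integral remainder and (9) give, on $\mathcal Z$,
$$|v^T\nabla\bar\ell(\beta)-v^TH(\beta-\beta^*)|\le C(e_2^2/b+\eta b+\zeta).$$

For the sampling error, apply (14) to $W_\beta=b\,\psi(u)\{\mu(u)-y\}x^Tv$, with the norm $|\cdot|_{\beta^*}/b$ and $w=s+2L$. Apply Bernstein's inequality at $\beta^*$ with $w=2L$. Except with probability $3e^{-2L}$,
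$$\sup_{\beta\in\mathcal Z}|v^T\nabla(\ell-\bar\ell)(\beta)|\le C\sqrt{\frac L{nb}}+\frac{Ce_2}b\sqrt{\frac{s+L}{nb}}\le C\Big(\sqrt{\frac L{nb}}+\frac{e_2^2}b\Big).$$
By (5), $\nu/(nb^2)\le C\sqrt{L/(nb)}$, so $e_2^2/b\le Ce_\infty$. We conclude that
$$|v^T\nabla\ell(\hat\beta)-v^TH(\hat\beta-\beta^*)|\le Ce_\infty.\tag{18}$$
We use (18) for $p$ deterministic vectors, at a total cost of $3e^{-L}$ in probability.

For $j\notin S$, let $v$ have entry $1$ at $j$, entries $-H_{SS}^{-1}H_{Sj}$ on $S$, and zeros elsewhere. Then $v^THv\le H_{jj}\le C$ and $v^TH(\hat\beta-\beta^*)=0$. Hence $|\nabla_j\ell(\hat\beta)|\le Ce_\infty<\lambda/2$.

For $j\in S$, the linear functional $w\mapsto w_j-\theta_j^*\,w^T\theta^*$ on vectors supported on $S$ is bounded by $|w|_{\beta^*}$. It therefore equals $v^THw$ for some $v$ supported on $S$ with $v^THv\le C$. Now (18) gives
$$|\hat\beta_j-(\hat\beta^T\theta^*)\theta_j^*|\le Ce_\infty.$$
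Since $\hat\beta^T\theta^*\ge1/(2K)$, the coefficient $\hat\beta_j$ has the correct sign and $|\hat\beta_j|>a\lambda$.

Let $\beta_S$ denote $\beta$ with its coordinates outside $S$ set to zero. For $\beta$ near $\hat\beta$, continuity of the gradient gives $\ell(\beta)\ge\ell(\beta_S)-\lambda\|\beta_{S^c}\|_1/2$. Thus $Q(\beta)\ge Q(\beta_S)$. The penalty on $S$ is locally constant, so $Q(\beta_S)\ge Q(\hat\beta)$. This proves Part 2.

*Part 3.* The hypotheses give $e_2+\sqrt{L/(nb)}\le\varepsilon\lambda$ and $s\lambda^2\le\kappa^2/C_0^2$. It follows that $s\le n/(C_0\gamma L)$, so the compact set $\mathcal B$ contains $\beta^*$ and all oracle estimators. Inequality (15) now reads
$$|v^T\nabla(\ell-\bar\ell)(\beta)|\le\varepsilon\big(d+\lambda\sqrt{k+1}\big)|v|_\beta.\tag{19}$$

Let $\beta$ minimize $Q$ on $\mathcal B$. Then $\ell(\beta)-\ell(\beta^*)\le sa\lambda^2\le\varepsilon$, and (17) gives $d\le\varepsilon$. Any vector obtained from $\beta$ by shrinking coordinates outside $S$ therefore lies in $\mathcal A_{2K}$, and its value of $d$ is at most $Cd(\beta)$.

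We first bound the penalty. Put
$$M=\sum_{j\notin S}\min(|\beta_j|/\lambda,1).$$
The penalty outside $S$ is at least $\lambda^2M/2$. If $j\in S$ and $|\beta_j|<a\lambda$, then $|\theta_j-\theta_j^*|\ge cC_0\lambda$. There are at most $d^2/(cC_0\lambda)^2$ such indices, so the penalty on $S$ falls short of that of $\beta^*$ by at most $\varepsilon d^2$.

For the loss we use a block decomposition in the manner of Candès et al. (2006). Suppose $M>0$, and put $k=\lceil M\rceil$. Rank the coordinates outside $S$ by decreasing magnitude, and let $z_1\ge z_2\ge\cdots$ be their magnitudes truncated at $\lambda$, padded with zeros. Coordinates of rank greater than $k$ are not affected by the truncation. For $l\ge0$, let $B_l$ contain the ranks $2^lk+1,\ldots,2^{l+1}k$. By monotonicity,
$$\sum_l\sqrt{2^lk}\,\|\beta_{B_l}\|\le\sum_l2^lk\,z_{2^lk}\le2\lambda M,\qquad\sum_l\|\beta_{B_l}\|\le2\lambda\sqrt M.\tag{20}$$

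Follow the standard path from $\beta^*$ to the vector that keeps only $S$ and the $k$ leading coordinates of $\beta$. Then insert the blocks one at a time along straight lines. By (19) and (20),
$$|(\ell-\bar\ell)(\beta)-(\ell-\bar\ell)(\beta^*)|\le\varepsilon\{d^2+\lambda^2(M+1)\}.$$
For $M=0$ this follows from the standard path alone. Combining it with (11) and the penalty bounds gives
$$0\ge Q(\beta)-Q(\beta^*)\ge cd^2+\tfrac12\lambda^2M-\varepsilon\{d^2+\lambda^2(M+1)\}.$$
Thus $d\le\varepsilon\lambda$ and $M<1$. In particular, the coordinates in $S$ have the correct signs and exceed $a\lambda$ in magnitude, and $\|\beta_{S^c}\|_1=\lambda M$.

It remains to exclude $0<M<1$, in which case $k=1$. Remove the blocks in reverse order, then remove the leading coordinate, and finally move radially to
$$\beta'=\beta_S\|\beta\|/\|\beta_S\|\in\mathcal B.$$
The last two moves each have length at most $\lambda M$. By (13) and (9), $\|\nabla\bar\ell\|\le C(d+\eta b+\zeta)\le\varepsilon\lambda$ along this path. With (19) and (20), we obtain $\ell(\beta')-\ell(\beta)\le\varepsilon\lambda^2M$. The penalty decreases by at least $\lambda^2M/2$, which contradicts minimality.

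Hence $\beta$ has support $S$ and penalty $sp_\lambda(a\lambda)$. Any oracle estimator satisfies
$$Q(\hat\beta)\le\ell(\hat\beta)+sp_\lambda(a\lambda)\le\ell(\beta)+sp_\lambda(a\lambda)=Q(\beta).$$
Equality must hold throughout, which proves Part 3. □

### Appendix B. Proof of Theorem 2

Constants in this section are absolute. The proof adapts several known devices. Using contamination to bring many hypotheses close together is also central in Diakonikolas et al. (2026). Perturbations without low frequencies come from deconvolution lower bounds (Fan 1991). We combine them with Lindeberg's replacement method and independent posterior draws (see Zdeborová and Krzakala 2016).

By (1), a regression function $m$ can be produced from $\beta$ by symmetric mislabeling at rate at most $\eta$ whenever
$$|m(x)-(1-\eta)\mu(x^T\beta)|\le\eta|\mu(x^T\beta)|\quad\text{for all }x.\tag{21}$$
We also use $|\mu(t)|\ge\min(|t|,1)/3$.

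*Step 1: hiding a perturbation.* Let $\vartheta$ and $w$ be orthogonal vectors that vanish at coordinate $s$, with $\|\vartheta\|=1$ and $\|w\|=\sigma\le1/2$. Put
$$t_0=x^T\vartheta,\qquad W=x^Tw,\qquad t=t_0+W,\qquad m_*=(1-\eta)\mu(t_0).$$
Let $A(x)$ be the number closest to $(1-\eta)\{\mu(t_0)-\mu(t)\}$ subject to $|A|\le\frac\eta4|\mu(t)|\,1\{|t|>\sigma\}$. Then
$$m_w^0=(1-\eta)\mu(t)+A$$
satisfies (21) for $\beta=\vartheta+w$.

We have $|m_w^0-m_*|\le|W|/2$. The difference vanishes unless $|t|\le\sigma$ or $\eta\min(|t|,1)\le6|W|$. The variables $t_0$ and $W$ are independent Gaussians, and $1-m_*^2\ge e^{-|t_0|}$. Integrating first over $t_0$ bounds the $\chi^2$ divergence of one observation from the reference law by
$$E\frac{(m_w^0-m_*)^2}{1-m_*^2}\le CE\big[W^2\min(1,\sigma+|W|/\eta)\big]\le C\min(\sigma^2,\sigma^3/\eta).\tag{22}$$
Ratios with denominator $\eta=0$ are read as infinite.

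Now give $w$ a prior. Suppose that there are at most $n$ conditionally independent observations, each with $\chi^2$ divergence at most $\chi$ from the reference law. By the Cauchy–Schwarz inequality, every event $\mathcal E$ satisfies
$$\Pr(\mathcal E)\le\{e^{n\chi}\Pr\nolimits_*(\mathcal E)\}^{1/2}.\tag{23}$$
Under $\Pr_*$, the data follow $m_*$ and are independent of $w$.

*Step 2: the term $\rho_n(s)$ in Part 1.* Let $k=\lfloor(s-1)/2\rfloor\ge s/4$, and let $\mathbf e_j$ be the coordinate vectors. With independent uniform signs $\xi_l$, take
$$\vartheta=\frac1{\sqrt{2k}}\sum_{j=1}^{2k}\mathbf e_j,\qquad w=\frac\sigma{\sqrt{2k}}\sum_{l=1}^k\xi_l(\mathbf e_{2l-1}-\mathbf e_{2l}),\qquad\sigma=c_3\rho_n(s).$$
For small $c_3$, (22) gives $n\chi\le k/16$.

Two such vectors $w,\tilde w$ are at distance less than $\sigma$ only if fewer than $k/4$ of their signs differ. Under $\Pr_*$ this has probability at most $e^{-k/8}$, by Hoeffding's inequality. By (23), every possibly randomized estimator $\tilde w$ with values in this family satisfies
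$$\Pr(\|\tilde w-w\|<\sigma)\le e^{-k/32}.\tag{24}$$
Round $\tilde\theta$ to the nearest direction $(\vartheta+\tilde w)/\sqrt{1+\sigma^2}$. Then (24) shows that $\|\tilde\theta-\theta^*\|\ge\sigma/3$ with average probability at least $1-e^{-1/32}>1/40$.

*Step 3: the term $\zeta$ in both parts.* For $0<\delta\le\zeta$, compare $\vartheta$ with $\vartheta+\delta\mathbf e_s$. Let $\pi(x)$ and $\pi'(x)$ be their logistic success probabilities. The linear predictors differ by at most $\delta$, so $1-\max(\pi,\pi')\ge e^{-\delta}\{1-\min(\pi,\pi')\}$.

Each model can therefore be changed into the one with success probability $\max(\pi,\pi')$, using $\tau_1=0$ and $\tau_0\le\delta$. The resulting laws are identical. The supports differ, and the directions are at least $\delta/2$ apart. This handles the term $\zeta$ in Part 2. Taking $\delta=\zeta$ and using Step 2 completes Part 1.

*Step 4: the term $\rho_n(\log p)$ in Part 2.* In Step 1 take $\vartheta=\mathbf e_1$ and $w=\delta\mathbf e_j$, with $j$ uniform outside $\{1,s\}$. If $\delta\le c\rho_n(\log p)$, then (22) gives $n\chi\le\frac12\log(p-2)$. By (23), the average probability of correct selection is at most $(p-2)^{-1/4}\le2^{-1/4}$.

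*Step 5: the last term in Part 2.* Return to the prior of Step 2. We may assume $k\ge64\log(4n)$, since otherwise $\eta\rho_n(s)/\sqrt{\log n}\le C\rho_n(\log p)$ and Step 4 applies. Put
$$\Omega=\sqrt{8\log(4n)}/\sigma.$$
It suffices to treat $\delta\le1/(2\sqrt s)$ with $\delta\Omega\le c\eta$.

Let $z\in[-1,1]$ be the $s$th covariate and $\phi(v)=\cos(2v)\sin(v)/v$, with $\phi(0)=1$. Define
$$F_z(t)=(1-\eta)\mu(\delta z)\,\phi\{\Omega(t+\delta z)\},\qquad m_w^1=m_w^0+F_z(t).$$
Then $|F_z|\le1$ and $\|F_z\|_{L_2}\le1$. The Fourier transform $\widehat F_z$ vanishes on $(-\Omega,\Omega)$.

We check that $m_w^1$ satisfies (21) for $\beta=\vartheta+w+\delta\mathbf e_s$. With $t'=t+\delta z$,
$$m_w^1-(1-\eta)\mu(t')=A+(1-\eta)B(t'),$$
where
$$B(t')=\mu(t'-\delta z)-\mu(t')+\mu(\delta z)\phi(\Omega t').$$
We have $B(0)=0$, $|B|\le\delta$ and $|B'|\le C\delta\Omega$. Hence $|B(t')|\le\frac\eta2|\mu(t')|$. If $A\ne0$, then $|t|>\sigma\ge2\delta$, so $|t'|\ge|t|/2$ and $|A|\le\frac\eta2|\mu(t')|$. This proves (21).

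Both families of models lie in $\mathcal P(\delta)$, and their supports differ at coordinate $s$. Moreover,
$$E\{e^{|t_0|}F_z(t)^2\}\le C\delta^2/\Omega\le C\sigma^3,$$
so the final bound in (22) also holds for $m_w^1$. For $c_3$ small enough, (24) therefore remains true when any fixed subset of the observations follows $m_w^1$ and the others follow $m_w^0$.

Let $\mathbb P_i$ be the law of the data, averaged over the prior, when the first $i$ observations follow $m_w^1$ and the others follow $m_w^0$. Let $\mathcal D$ denote all observations except the $i$th, and write $x=x_i$. The pair $(\mathcal D,x)$ has the same law under $\mathbb P_{i-1}$ and $\mathbb P_i$. Given this pair, the two conditional means of $y_i$ differ by $E\{F_z(t)\mid\mathcal D,x\}$.

Draw $\tilde w$ from the posterior given $\mathcal D$, conditionally independently of $w$ and $x$, and put $\tilde t=x^T(\vartheta+\tilde w)$. Then
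$$2\,\mathrm{TV}(\mathbb P_{i-1},\mathbb P_i)=E\big|E\{F_z(t)\mid\mathcal D,x\}\big|\le\big[E\{F_z(t)F_z(\tilde t)\}\big]^{1/2}.\tag{25}$$
By (24), pairs with $\|w-\tilde w\|<\sigma$ contribute at most $e^{-k/32}\le(4n)^{-2}$ to the last expectation.

For the other pairs, condition on $(w,\tilde w,z)$. The vector $(t,\tilde t)$ is then a nondegenerate Gaussian. For $|r|\ge\Omega$ and any real $r'$,
$$\begin{aligned}\|r(\vartheta+w)-r'(\vartheta+\tilde w)\|^2&=(r-r')^2+\|r(w-\tilde w)+(r-r')\tilde w\|^2\\&\ge\tfrac12(r-r')^2+\tfrac12\Omega^2\sigma^2.\end{aligned}$$
By Parseval's identity and the Cauchy–Schwarz inequality, the conditional expectation of $F_z(t)F_z(\tilde t)$ has absolute value at most
$$\frac{e^{-\Omega^2\sigma^2/4}}{4\pi^2}\iint|\widehat F_z(r)|\,|\widehat F_z(r')|\,e^{-(r-r')^2/4}\,dr\,dr'\le\frac{e^{-\Omega^2\sigma^2/4}}{\sqrt\pi}\|F_z\|_{L_2}^2\le(4n)^{-2}.$$

Summing (25) over $i$ gives $\mathrm{TV}(\mathbb P_0,\mathbb P_n)\le\sqrt2/8<1/4$. Every selector thus errs with probability at least $3/8$ under some model in one of the two families.

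A sum of three terms is at most three times the largest. After reducing $c$, Steps 3–5 therefore prove Part 2. □
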